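# Off-Policy Validation of Ratio-Constrained Policies under Concentrability: Polynomial in the Horizon, with a Doubly Exponential Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning checks a model on held-out data without assuming that any model is correct. The analogous check in offline reinforcement learning is importance sampling, whose cost can be exponential in the horizon $H$. We show that the two ingredients of policy-constraint methods, an action constraint and concentrability, remove this exponential cost.

Suppose that trajectories come from a known Markov policy $\beta$, that the candidate $\pi$ satisfies $1/K\le\pi/\beta\le K$, and that all policies bounded by $(K+1)\beta$ have concentrability at most $C$. For fixed $C$ and $K$, a return in $[0,1]$ can then be estimated to accuracy $\varepsilon$ from $H^{O(\log(1/\varepsilon))}$ trajectories. No function class, realizability or mixing assumption is used, and the state space is arbitrary.

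For $K\le2$ and $C\ge 4$, we also bound the minimax exponent of $H$ from both sides in terms of $u=C(K-1/K)$, as $H\to\infty$ with $\varepsilon$ fixed and small. For small $u$, the exponent is of order $\log(1/\varepsilon)/\log(1/u)$. For large $u$, it is $\exp(\exp(u^{\Theta(1)}))\log(1/\varepsilon)$. Exponential lower bounds return if the candidate may be deterministic, or if only its own state distribution is covered.

## 1 Introduction

Learning from large static datasets depends on being able to tell whether learning has worked. In supervised learning, a validation set does this for any predictor, however it was trained. Off-policy reinforcement learning (RL) has no comparable tool. Kumar et al. [11] showed that restricting a policy to the support of the data limits the accumulation of bootstrapping error, with a guarantee in terms of the concentrability of the constraint set. They also observed that performance can deteriorate over long training runs, and asked for an early stopping rule based on a notion of validation error for RL.

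Such a rule should not assume that the critic's function class is adequate, since that is one of the failures it must detect. Importance sampling needs no such assumption. However, if the candidate changes each action probability by a factor $1\pm\tau$, the second moment of its weights can be $(1+\tau^2)^H$. It therefore applies only when $\tau$ is about $H^{-1/2}$ or smaller. Concentrability seems unable to help: it concerns state distributions, and in a large state space no state need appear twice in the data.

Our main contribution is to show that it does help, and to determine by how much. Consider candidates whose action probabilities are within a factor $K$ of those of a known behavior policy. Let $C$ be the concentrability of a larger set of in-support policies, defined in Section 4.

First, we prove that $C$ and $K$ bound the sensitivity of the return to the policy, uniformly in the horizon. This gives a simple estimator whose sample size is polynomial in $H$ for fixed $C$, $K$ and accuracy, and hence an early stopping rule.

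Second, we prove lower bounds for all estimators when $K\le2$. They show that the scale separating cheap from expensive validation is $K-1\approx1/C$, independently of the horizon. Below this scale, a low-order truncation of the importance weight has a nearly optimal exponent. Above it, at small fixed accuracy, the best possible degree of the polynomial grows doubly exponentially in a power of $C(K-1)$.

## 2 Related Work

Off-policy evaluation by importance sampling goes back to Precup et al. [15]; Jiang and Xie [8] survey its dependence on the horizon. Known ways to avoid exponential dependence assume a small state space [25], realizable value functions or occupancy ratios [13, 21, 23], low-rank dynamics [18], or mixing [4, 6]. Selection among value functions, as in [24], relies on an accurate candidate being present. Jia et al. [7], following Foster et al. [5], prove an exponential lower bound for trajectory data even with a realizable value function. Their target policy is deterministic and their concentrability is polynomial in $H$, so their result is consistent with ours.

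Closest to our estimator is the Taylor expansion of the return studied by Tang et al. [20]. Their convergence guarantee requires $\|\pi-\beta\|_1<(1-\gamma)/\gamma$, a radius of order $1/H$. Farias et al. [4] control a low-order expansion using the mixing time. We obtain a radius that depends on neither quantity, and continue the expansion beyond it by Barvinok's interpolation method [1].

Our sensitivity bound is an analogue of the weight lemma for regular branching programs [2], which underlies Fourier growth bounds for those programs [12, 16]. Here concentrability replaces the number of states. The lower bounds borrow random state encodings [5, 7], the duality between linear estimators and two-point tests [14], and Valiant's probability amplification [22] as used in the coin problem [3, 19]. We are not aware of earlier published bounds on the minimax exponent in this setting.

## 3 Background

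We consider a Markov decision process (MDP) with horizon $H$ and standard Borel state and action spaces. The state includes the time step. Rewards are nonnegative, with mean $R(s,a)$, and the total return $G$ of a trajectory is at most $1$. The dataset consists of $n$ independent trajectories of a known Markov behavior policy $\beta$. We write $\mu_h^\pi$ for the law of $s_h$ under $\pi$. Logarithms are natural.

For a bounded function $f(s,a)$, let $Q_f^\pi$ be the action-value function for reward $f$, and set
$$J_f(\pi)=\mathbb E_\pi\sum_{h=1}^H f(s_h,a_h),\qquad \|f\|=\mathbb E_\beta\sum_{h=1}^H|f(s_h,a_h)|.$$
The goal is to estimate $J(\pi)=J_R(\pi)$. Note that $\|R\|\le1$.

## 4 Distribution Shift in Policy Validation

Let $\xi=\pi/\beta-1$, where $\pi/\beta$ is the ratio of action densities, and let $\xi_h=\xi(s_h,a_h)$. The policies $\pi_\eta=(1+\eta\xi)\beta$ join $\pi_0=\beta$ to $\pi_1=\pi$. Their returns form a polynomial:
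$$F(\eta)=J(\pi_\eta)=\mathbb E_\beta\Big[G\prod_{h=1}^H(1+\eta\xi_h)\Big]=\sum_i F_i\eta^i,\qquad F_i=\mathbb E_\beta[G\,e_i(\xi_1,\dots,\xi_H)].\tag{1}$$
Here $e_i$ is the elementary symmetric polynomial of degree $i$.

Importance sampling estimates every term of (1). The first $k$ terms can be estimated with variance of order $H^k$. The question is how well they determine $F(1)$.

### 4.1 Ratio-Constrained Policies

**Definition 4.1 (Ratio constraint).** For $K>1$, a Markov policy $\pi$ is *$K$-constrained* if $1/K\le\pi/\beta\le K$.

**Assumption 4.1 (Concentrability).** Every Markov policy $\pi'\le(K+1)\beta$ satisfies $\mu_h^{\pi'}\le C\mu_h^\beta$ for all $h$.

This is a finite-horizon, per-step version of the assumption in [11]. It holds if all policies supported on the actions of $\beta$ have concentrability at most $C$. The set in the assumption is larger than the set of candidates, and does not shrink to $\{\beta\}$ as $K\to1$. The assumption does not imply mixing: for example, part of the state may be drawn at the start and never change.

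Define
$$u=C\,(K-1/K),\qquad W=2K^{6C(K+1)+1}.$$
For $K\le 2$, we have $6C(K+1)\log K=6uK\log K/(K-1)\le9u$, so $W\le4e^{9u}$.

The effect of moving from $\beta$ toward $\pi$ at a single state is measured by
$$D_\eta f(s)=\mathbb E_{a\sim\beta(\cdot|s)}\big[\xi(s,a)\,Q_f^{\pi_\eta}(s,a)\big].$$

**Theorem 4.1 (Horizon-free sensitivity).** Let $\pi$ be $K$-constrained and let Assumption 4.1 hold. For every bounded $f$:

1. $\|D_0f\|\le u\|f\|$.
2. For all $\eta\in[0,1]$, $\|D_\eta f\|\le W\|f\|$ and $|J_f(\pi_\eta)|\le \frac W2\|f\|$.

*Proof.* See Appendix A. ∎

The norm $\|D_0R\|$ is a sum of $H$ absolute advantages, yet it is at most $u$. To see why, give each trajectory a random rank, and at each state assign the better actions to the higher ranks while keeping the overall action frequencies of $\beta$. Concentrability prevents any state from being occupied by only a narrow band of ranks. Every advantage therefore adds to the covariance between rank and return, and that covariance is bounded.

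**Definition 4.2 (Horizon exponent).** Fix $C$ and $K$. Let $n^*(H,\varepsilon)$ be the least $n$ for which some estimator is within $\varepsilon$ of $J(\pi)$ with probability at least $2/3$, on every instance satisfying Definition 4.1 and Assumption 4.1. Let $k^-(\varepsilon)$ and $k^+(\varepsilon)$ be the lower and upper limits of $\log n^*(H,\varepsilon)/\log H$ as $H\to\infty$.

**Theorem 4.2 (Main result).** Let $1<K\le2$, $C\ge4$ and $0<\varepsilon\le1/2$.

1. For every value of $u$,
$$\left\lfloor\frac{\log(1/(2\varepsilon))}{\log(40/\min\{1,u\})}\right\rfloor\le k^-(\varepsilon)\le k^+(\varepsilon)\le\Big\lceil\exp(28e^{9u})\log(1/\varepsilon)\Big\rceil .$$
2. If $u\le1/2$, then $k^+(\varepsilon)\le\log(4/\varepsilon)/\log(1/u)$.
3. There is an absolute constant $u_0$ such that, if $u\ge u_0$ and $\varepsilon\le\varepsilon_0(C,K)$, then
$$k^-(\varepsilon)\ge\exp\big(\exp(\sqrt u/200)\big)\log(1/\varepsilon).$$

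*Proof.* The upper bounds follow from Theorem 5.1. For the lower bounds, see Appendix C. ∎

Thus the exponent has order $\log(1/\varepsilon)$ for each fixed $C$ and $K$ in this range. The constraint parameter, which trades suboptimality against distribution shift in [11], also sets the cost of checking the learned policy.

## 5 Tapered Importance Sampling (TIS)

The estimator keeps the terms of (1) up to degree $k$ and multiplies them by coefficients $c_i\in[0,1]$. We use one of two settings.

- **Truncation**, for $u\le1/2$. Take $k=\lfloor\log(4/\varepsilon)/\log(1/u)\rfloor$ and $c_i=1$.
- **Tapering**, for any $C$ and $K$. Take $k=\lceil e^{7W}\log(1/\varepsilon)\rceil$ and $c_i=\Pr(L_1+\dots+L_i\le k)$. Here $L_1,L_2,\dots$ are independent, with $\Pr(L=j)=(1-e^{-4W})^j/(4Wj)$ for $j\ge1$.

> **Algorithm 1: TIS**
>
> **Input:** held-out trajectories divided into equal batches, a candidate $\pi$, and $c_0,\dots,c_k$.
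>
> 1. For each trajectory, start from $e_0=1$ and $e_1=\dots=e_k=0$.
> 2. For $h=1,\dots,H$, and for $i=k,\dots,1$, update $e_i\leftarrow e_i+\xi_he_{i-1}$.
> 3. Give the trajectory the score $X=G\sum_{i\le k}c_ie_i$.
> 4. Return the median of the batch averages of $X$.

**Theorem 5.1.** Let $K>1$, let $\pi$ be $K$-constrained, and let Assumption 4.1 hold. Let $\varepsilon,\delta\in(0,1/2]$. In either setting, $\lceil8\log(1/\delta)\rceil$ batches of
$$\big\lceil256\,\varepsilon^{-2}(KH)^k\big\rceil$$
trajectories suffice for Algorithm 1 to be within $\varepsilon$ of $J(\pi)$ with probability at least $1-\delta$.

*Proof.* See Appendix B. ∎

**Corollary 5.2 (Early stopping).** Under Assumption 4.1, let any training procedure produce $N$ checkpoints that are $K$-constrained and independent of the held-out data. Score them as in Theorem 5.1, with $\delta/N$ in place of $\delta$. With probability at least $1-\delta$, the highest-scoring checkpoint has return within $2\varepsilon$ of the best checkpoint.

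*Proof.* By a union bound, all $N$ scores are accurate to within $\varepsilon$. ∎

No checkpoint needs to be near-optimal, and no critic needs to be accurate. A policy $\pi\le K\beta$ becomes $K$-constrained if it follows $\beta$ with probability $1/K$ at each step. The guarantee then concerns that mixed policy.

## 6 Hard Instances

Our lower bounds use two actions and a uniformly random behavior policy. States are encoded so that their identities reveal nothing.

### 6.1 Source of the Double Exponential

Part 3 of Theorem 4.2 combines two effects. First, at concentrability $C$, an MDP can distinguish two policies whose distance is an $\exp(-\Omega(\sqrt u))$ fraction of the distance from $\beta$ to $\pi$. It can do so anywhere in a long stretch of the segment between them. Second, $m$ consecutive distinctions of this kind make extrapolation along the segment harder by a factor $e^{\Omega(m)}$. Duality and Ramsey's theorem turn this obstruction to extrapolation into a lower bound for every estimator.

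### 6.2 Removing the Assumptions

**Proposition 6.1.** In each case below, any estimator that achieves accuracy $1/20$ with probability $2/3$ needs exponentially many trajectories in the worst case.

1. If the candidate may be deterministic, at least $2^{\lfloor H/2\rfloor}/32$ are needed, even if all policies have concentrability at most $2$.
2. If the candidate has $\pi/\beta\in\{1-\tau,1+\tau\}$ with $0<\tau<1$, and Assumption 4.1 is replaced by $\frac13\mu_h^\beta\le\mu_h^\pi\le3\mu_h^\beta$, at least $e^{\tau^2H/8}/4$ are needed.

*Proof.* See Appendix D. ∎

## 7 Discussion and Future Work

For ratio-constrained policies, concentrability of the surrounding constraint set gives a validation procedure that is polynomial in the horizon at fixed accuracy. The procedure uses only action probabilities and returns. Its degree is small when $K-1$ is small compared with $1/C$, and in the worst case no method keeps the degree small far beyond that range.

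Several limitations remain. We need full trajectories, known Markov logging probabilities, and a uniform concentrability bound. The general degree is far too large for practical use. The doubly exponential lower bound is asymptotic and may apply only at very large $H$ and very small $\varepsilon$. Finally, the innermost exponent is of order $\sqrt u$ in the lower bound and $u$ in the upper bound, and we do not know which is correct.

# Appendices

## A Sensitivity of the Return

Let $\eta_+=K/(K-1)$, $\eta_-=-1/(K-1)$ and $\pi^\pm=\pi_{\eta_\pm}$. Since $1/K-1\le\xi\le K-1$, both $\pi^+$ and $\pi^-$ are policies bounded by $(K+1)\beta$. Put
$$p_+=\frac1{K+1},\qquad p_-=\frac K{K+1},\qquad \kappa=\frac{K-1}{K+1}=\frac1{\eta_+-\eta_-}.$$
Then $\pi_\eta=(p_++\kappa\eta)\pi^++(p_--\kappa\eta)\pi^-$. For $\eta\in[0,1]$, both weights are at most $K/(K+1)$.

If a policy $\pi'$ plays $\pi_{\eta'(s)}$ at state $s$, the performance difference identity [9] gives
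$$J_f(\pi')-J_f(\pi_\eta)=\mathbb E_{\pi'}\sum_h(\eta'(s_h)-\eta)\,D_\eta f(s_h).\tag{2}$$

**Lemma A.1 (Sorting).** Let $\sigma(s)\in\{+,-\}$ be measurable. There are thresholds $\theta(s)$ with the following property. For $\alpha\in[0,1]$, let $\pi^{[\alpha]}$ play $\pi^{\sigma(s)}$ when $\alpha>\theta(s)$, and $\pi^{-\sigma(s)}$ otherwise. Draw $\alpha$ uniformly and run $\pi^{[\alpha]}$. Then, for each $h$:

- $(s_h,a_h)$ has the same law as under $\beta$.
- Given $s_h=s$, the rank $\alpha$ has density at most $C$ and exceeds $\theta(s)$ with probability $p_{\sigma(s)}$.

*Proof.* Suppose the thresholds are defined before step $h$ and that $s_h\sim\mu_h^\beta$. This holds for $h=1$.

For each fixed $\alpha$, Assumption 4.1 bounds the law of $s_h$ by $C\mu_h^\beta$. Hence $(\alpha,s_h)$ has a density $w\le C$ with respect to $d\alpha\otimes\mu_h^\beta$. Its second marginal is $\mu_h^\beta$, so $\int_0^1w(\alpha,s)\,d\alpha=1$ for almost every $s$. Set $w=1$ at the remaining states.

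Let $\theta(s)$ be the least $\theta$ with $\int_\theta^1w(\alpha,s)\,d\alpha=p_{\sigma(s)}$. This is measurable in $s$. Given $s_h$, the action has law $p_+\pi^++p_-\pi^-=\beta$. Therefore $s_{h+1}\sim\mu_{h+1}^\beta$, which completes the induction. ∎

**Proof of Theorem 4.1.** Apply the lemma with $\sigma$ equal to the sign of $D_\eta f$, breaking ties arbitrarily. Condition on $s_h=s$, and write $\theta=\theta(s)$, $p=p_{\sigma(s)}$ and $I=\mathbf 1\{\alpha>\theta\}$. The density bound gives
$$\mathbb E[\alpha\mid s,I=1]\ge\theta+\frac p{2C},\qquad \mathbb E[\alpha\mid s,I=0]\le\theta-\frac{1-p}{2C}.\tag{3}$$
Let $q$ be the weight of $\pi^{\sigma(s)}$ in $\pi_\eta$. For $\pi'=\pi^{[\alpha]}$, the summand in (2) equals
$$(I-q)\,|D_\eta f(s)|/\kappa.\tag{4}$$

*Part 1.* Take $\eta=0$, so that $q=p$. Multiply (2) by $\alpha-\frac12$ and average over $\alpha$. The term $J_f(\beta)$ vanishes, and the left side is at most $\|f\|/2$ by the first property in Lemma A.1.

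By (3), $\operatorname{Cov}(\alpha,I\mid s)\ge p_+p_-/(2C)$. The right side is therefore at least
$$\frac{p_+p_-}{2C\kappa}\|D_0f\|=\frac{\|D_0f\|}{2u}.$$

*Part 2.* Let $\lambda=6C(K+1)\log K$, so that $W=2Ke^\lambda$. Set
$$A=\mathbb E[e^{\lambda\alpha}I\mid s],\qquad B=\mathbb E[e^{\lambda\alpha}(1-I)\mid s].$$
By Jensen's inequality, (3), and $p\ge1/(K+1)$, we have $A\ge pe^{\lambda\theta}K^3$. Also $B\le(1-p)e^{\lambda\theta}$. Hence $A\ge K^2B$. Since $A+B\ge1$ and $q\le K/(K+1)$,
$$\mathbb E[e^{\lambda\alpha}(I-q)\mid s]\ge\frac{K^2}{K^2+1}-\frac K{K+1}=\frac{\kappa K}{K^2+1}\ge\frac\kappa{2K}.$$
Multiply (2) by $e^{\lambda\alpha}$, average, and use (4):
$$\frac{\|D_\eta f\|}{2K}+\mathbb E[e^{\lambda\alpha}]\,J_f(\pi_\eta)\le \mathbb E\big[e^{\lambda\alpha}J_f(\pi^{[\alpha]})\big]\le e^\lambda\|f\|.$$
Apply this to whichever of $f$ and $-f$ has nonnegative return under $\pi_\eta$. It gives
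$$\frac{\|D_\eta f\|}{2K}+|J_f(\pi_\eta)|\le e^\lambda\|f\|,$$
which implies both claims. ∎

## B Analysis of TIS

We prove Theorem 5.1.

**Taylor coefficients.** For constant $\eta'$, identity (2) reads
$$J_f(\pi_{\eta'})=J_f(\pi_\eta)+(\eta'-\eta)J_{D_\eta f}(\pi_{\eta'}).$$
Iterating shows that the $j$th Taylor coefficient of $F$ at $\eta$ is $J_{D_\eta^jR}(\pi_\eta)$. By Theorem 4.1, its absolute value is at most $u^j$ at $\eta=0$, and at most $W^{j+1}/2$ at every $\eta\in[0,1]$. Thus
$$|F_j|\le u^j,\qquad |F(z)|\le W\quad\text{for all }z\in\mathbb C\text{ with }\operatorname{dist}(z,[0,1])\le\frac1{2W}.\tag{5}$$

**Bias of truncation.** By (1), $\mathbb EX=\sum_{i\le k}c_iF_i$. If $u\le1/2$ and $c_i=1$, the bias is at most $2u^{k+1}\le\varepsilon/2$.

**Bias of tapering.** Let $b=1-e^{-4W}$. The generating function of $L$ is
$$\psi(z)=-\frac{\log(1-bz)}{4W},\qquad \psi(0)=0,\quad\psi(1)=1.$$
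Let $r=1+e^{-4W}/2$. For $|z|\le r$, the number $1-bz$ has positive real part and modulus in $[e^{-4W-1},2]$. Hence
$$-\frac1{4W}\le\operatorname{Re}\psi(z)\le1+\frac1{4W},\qquad|\operatorname{Im}\psi(z)|\le\frac\pi{8W}.$$
So $\psi(z)$ is within $1/(2W)$ of $[0,1]$, and (5) gives $|F\circ\psi|\le W$ on this disc.

The Taylor coefficients of $F\circ\psi$ sum to $F(1)$. Those of degree at most $k$ sum to $\sum_{i\le k}c_iF_i$. By Cauchy's estimates, the bias is at most
$$\sum_{j>k}Wr^{-j}\le2We^{4W}\exp(-ke^{-4W}/4).$$
This is at most $\varepsilon/2$ once $k\ge4e^{4W}\big(\log(1/\varepsilon)+\log(4W)+4W\big)$. Since $W\ge2$ and $\varepsilon\le1/2$, that threshold is at most $40We^{4W}\log(1/\varepsilon)\le e^{7W}\log(1/\varepsilon)$.

**Variance.** Given the past, $\xi_h$ has mean zero and second moment at most $K$. Write $e_{i,h}=e_i(\xi_1,\dots,\xi_h)$. The recursion in Algorithm 1 gives
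$$\mathbb Ee_{i,h}^2\le\mathbb Ee_{i,h-1}^2+K\,\mathbb Ee_{i-1,h-1}^2,$$
so $\mathbb Ee_{i,H}^2\le\binom HiK^i$. Since $G,c_i\in[0,1]$,
$$(\mathbb EX^2)^{1/2}\le\sum_{i\le k}\frac{(KH)^{i/2}}{\sqrt{i!}}\le4(KH)^{k/2}.$$
By Chebyshev's inequality, each batch average is within $\varepsilon/2$ of $\mathbb EX$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\varepsilon/2$ with probability at least $1-\delta$. ∎

## C Lower Bounds

Actions are $\pm1$ and $\beta$ is uniform. The policy with *bias* $t$ draws independent actions of mean $t$. The candidate has bias $\tau$. For Theorem 4.2 we take $\tau=1-1/K\le1/2$. The candidate is then $K$-constrained, and $C\tau=u/(K+1)\ge u/3$.

### C.1 From Programs to MDPs

A *program of length $\ell$* is a time-inhomogeneous controlled Markov chain $z_1,\dots,z_{\ell+1}$ on finite sets. Step $h$ reads the action $a_h$, and the output is $z_{\ell+1}\in\{\pm1\}$. Its mean output is a multilinear polynomial
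$$g(a)=\sum_{U\subseteq[\ell]}\hat g(U)\prod_{h\in U}a_h.$$
Its mean output under bias $t$ is $\bar g(t)=g(t,\dots,t)$.

A program is *$C$-balanced* if, under uniform actions, every state at every time has probability either $0$ or at least $1/C$. Inserting idle steps and negating the output both preserve this property. Let $\mathcal H_\ell$ be the convex hull of the functions $g$ of $C$-balanced programs of length $\ell$. For $C\ge2$ it contains every monomial, since a running product of actions is constant or uniform.

The next two lemmas hold for any $\tau\in(0,1]$.

**Lemma C.1 (Hiding the state).** Let a program of length $H$ have $\bar g(\tau)>2\varepsilon$. There is a family of MDPs with this program as latent dynamics on which accuracy $\varepsilon$, with probability $2/3$, requires $n\ge1/(32\,\mathbb E_\beta g^2)$. In these MDPs, the state density ratios of every policy equal its latent density ratios.

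*Proof.* At each step, append to $z_h$ a fresh uniform label in $[N]$, where $N=12Hn^2$. This does not change density ratios. The observed state is the image of the pair under a permutation, one for each $h$. The only reward is $(1+\varsigma z_{H+1})/2$, where $\varsigma\in\{\pm1\}$ is unknown.

Put a uniform prior on the permutations. The returns for the two values of $\varsigma$ differ by more than $2\varepsilon$. An accurate estimator therefore forces the two laws of the data to have total variation distance at least $1/3$.

Except with probability $1/12$, the $n$ labels at each step are distinct. On that event, the observed states at each step form a uniform tuple of distinct elements, independently of the actions, rewards and $\varsigma$.

For one trajectory, the two laws of the actions and reward have Hellinger affinity $\mathbb E_\beta\sqrt{1-g^2}\ge1-\mathbb E_\beta g^2$. The total variation distance between the datasets is thus at most $\sqrt{2n\,\mathbb E_\beta g^2}+1/12$. The claim follows. ∎

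**Lemma C.2 (Dilution).** Suppose $g\in\mathcal H_\ell$ satisfies
$$\hat g(U)=0\ \text{ for all }|U|<k,\qquad\bar g(\tau)>2\varepsilon.\tag{6}$$
For every $H\ge\ell$, accuracy $\varepsilon$ then requires $n\ge\lfloor H/\ell\rfloor^k/32$, on MDPs where all policies have concentrability at most $C$.

*Proof.* Form $\ell$ consecutive blocks of $B=\lfloor H/\ell\rfloor$ steps. At the start, draw a component of the mixture $g$ and a uniform position in each block. Store these choices in the latent state. Run the chosen program on the chosen positions, idling elsewhere.

Given the stored choices, every reachable state has probability at least $1/C$ under $\beta$. Hence every policy has concentrability at most $C$.

By multilinearity, the mean output is $g$ evaluated at the block averages of the actions. Its expectation under bias $\tau$ is $\bar g(\tau)$. Its second moment under $\beta$ is
$$\sum_U\hat g(U)^2B^{-|U|}\le B^{-k},$$
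by (6) and Parseval's identity. Apply Lemma C.1. ∎

### C.2 Counters and the Logarithmic Lower Bound

An *$N$-counter* starts uniformly on $\{1,\dots,2N\}$ and adds each action, staying in place if it would leave this set. At the end, it outputs $+1$ in the upper half and $-1$ in the lower half.

Under $\beta$, its position stays uniform. It is therefore $2N$-balanced, with mean output zero. Under bias $\tanh x$, its stationary law is proportional to $e^{2xz}$. Its mean output thus tends to $\tanh(Nx)$ as its length grows.

Write $x_*=\operatorname{artanh}\tau\in[\tau,0.55]$.

**Proof of the lower bound in Theorem 4.2(1).** Let $k$ be the stated floor; we may assume $k\ge1$. Take $N=\lfloor C/4\rfloor$. Then $Nx_*\ge C\tau/8\ge u/24$. Since $\tanh y\ge\frac34\min\{1,y\}$, a long enough counter has mean output greater than $\min\{1,u\}/40$ under bias $\tau$.

Run $k$ such counters in sequence and keep the product of their outputs. This program is $4N$-balanced. No factor has a constant term, so (6) holds. Apply Lemma C.2. ∎

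### C.3 Reduction to One Variable

Write $[t^j]P$ for the coefficient of $t^j$ in $P$.

**Lemma C.3 (Symmetrization).** Fix $k$ and $\varepsilon\le1/2$. Suppose that no $g\in\mathcal H_\ell$ satisfies (6), for any $\ell$. Then there are numbers $\gamma_0,\dots,\gamma_{k-1}$ such that every $C$-balanced program, of any length, satisfies
$$\Big|\bar g(\tau)-\sum_{j<k}\gamma_j\,[t^j]\bar g\Big|\le2\varepsilon.\tag{7}$$

*Proof.* The set $\mathcal H_\ell$ is bounded, convex and symmetric, and it spans the multilinear polynomials. Its gauge is therefore a norm. On the subspace where all coefficients of degree below $k$ vanish, the functional $g\mapsto\bar g(\tau)$ has norm at most $2\varepsilon$.

Extend this restriction by the Hahn–Banach theorem. The extension differs from the original functional by a combination of low-degree coefficients. We obtain numbers $\gamma_U$, depending on $\ell$, with
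$$\Big|\bar g(\tau)-\sum_{|U|<k}\gamma_U\hat g(U)\Big|\le2\varepsilon\qquad\text{for all }g\in\mathcal H_\ell.$$
Testing monomials gives $|\gamma_U|\le2$.

Fix an integer $r$, and color each $U$ by rounding $\gamma_U$ to a multiple of $1/r$. By the finite Ramsey theorem [10], for large $\ell$ there is a set $T$ of $r$ coordinates on whose subsets of size below $k$ the color depends only on the size. Call these colors $\gamma_j^{(r)}\in[-2,2]$.

Any $C$-balanced program of length $\ell_0\le r$ can be placed on coordinates of $T$ by inserting idle steps. It then satisfies (7) with coefficients $\gamma_j^{(r)}$ and an additional error of at most $2^{\ell_0}/r$. Let $r\to\infty$ along a subsequence on which all $k$ coefficients converge. ∎

### C.4 Balanced Programs That Separate Close Biases

**Lemma C.4.** Let $u$ exceed a sufficiently large absolute constant, and let $m=\lfloor\exp(\sqrt u/100)\rfloor$. There are biases $0<t_0<\dots<t_m=\tau$ and $(C/2)$-balanced programs $g_1,\dots,g_m$ such that
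$$|\bar g_i(t_i)-\bar g_i(t_{i-1})|\ge1/10.$$

*Proof.* Let $t_i=\tanh\big(x_*(m+i)/(2m)\big)$ and $N_1=\lceil1/x_*\rceil$, so that $1\le N_1x_*\le1.55$. Let $b_i$ be the probability that an $N_1$-counter outputs $+1$ under bias $t_i$. Since $\operatorname{sech}^2(1.55)>0.16$, a long enough counter gives
$$\frac1{30m}\le b_i-b_{i-1}\le\frac1m\qquad\text{for all }i.$$
Fix $i$. We build $g_i$ in three steps.

*Amplifying the difference.* Let $p_*=(\sqrt5-1)/2$. From a counter output $Y$, generate a bit that equals $1$ with probability
$$p_*+\tfrac13\big(\mathbf 1\{Y=1\}-b_{i-1}\big).$$
Its mean is $p_*$ under $t_{i-1}$. Under $t_i$, its mean is $p_*+\Delta$, where $1/(90m)\le\Delta<1/10$.

Feed independent bits of this kind to the leaves of a complete binary tree of NAND gates. Each level maps a mean $p$ to $1-p^2$. This fixes $p_*$ and multiplies a deviation $\Delta$ by $-(2p_*+\Delta)$. The multiplier has absolute value at least $1.1$ while $|\Delta|<1/10$.

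Let $d$ be the first depth at which the deviation reaches $1/10$ in absolute value. Then $1\le d\le11\log(9m)$. When the root is encoded as $\pm1$, its two means differ by at least $1/5$.

*Evaluating the tree with $d+1$ states.* Read the leaves from left to right. Call an ancestor of the current leaf *settled* if the leaf is in its right subtree and its left child has value $0$. A settled node has value $1$. A register stores the height of the highest settled ancestor, or zero if there is none.

To update the register, let $v$ be the root of the largest subtree completed by the current leaf.

- If the stored ancestor is above $v$, leave the register unchanged.
- Otherwise, start from the stored ancestor, or from the leaf if there is none. Each further node up to $v$ negates its right child, so the value of $v$ is known. If it is $0$, store the height of the parent of $v$. If it is $1$, store zero. When $v$ is the root, output its value.

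Define the update arbitrarily on register values that cannot occur in this evaluation.

*Making the program balanced.* Let $N_2=\lceil(d+5)/x_*\rceil\le(d+6)/\tau$. For each leaf, run the $N_1$-counter, store its output, and then run an $N_2$-counter. In the last transition of the second counter, do the following:

- If its output is $+1$, generate the leaf bit and update the register.
- If its output is $-1$, reset the register uniformly at random. At the last leaf, output a uniform sign instead.

Under $\beta$, each reset has probability $1/2$. After the first leaf, every register value therefore has probability at least $1/(2(d+1))$; before that, the register is deterministic. The stored sign and the current counter position are uniform and independent of each other and of the register. So the program is $8(d+1)N_2$-balanced.

For large $u$, we have $d+6\le\sqrt u/7$, and hence
$$8(d+1)N_2\le\frac{8u}{49\tau}\le\frac C2.$$

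Under either $t_{i-1}$ or $t_i$, a long enough second counter outputs $-1$ with probability at most $e^{-N_2x_*}\le e^{-d-5}$. The probability of any reset is at most $2^de^{-d-5}<1/100$. Resets thus change each mean output by at most $1/50$, leaving a difference greater than $1/10$. ∎

### C.5 The Doubly Exponential Lower Bound

**Proof of Theorem 4.2(3).** Take the programs of Lemma C.4. Let $P_0(z)=z$ and $P_i=\bar g_i$ for $1\le i\le m$.

*Products.* For all $l,j\ge0$ and $0\le i\le m$, the polynomial $z^{l+1}P_i(z)^j$ is $\bar g$ for a $C$-balanced program. For $i=0$ it is a monomial. Otherwise, read $l+1$ actions into a product bit, then run $j$ copies of $g_i$ and multiply their outputs into that bit. Under $\beta$, the bit is uniform and independent of the running copy, so it costs a factor of $2$ in balance.

*A function that is nearly $1$ at $\tau$.* Let
$$\Omega=\{z\in\mathbb C:\max_i|P_i(z)|<2\},$$
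and let $\Omega_0$ be its component containing $[-1,1]$. This component is bounded and symmetric under conjugation. It is simply connected, by the maximum principle.

Let $\Phi$ be its Riemann map onto the unit disc, with $\Phi(0)=0$ and $\Phi'(0)>0$. By uniqueness, $\Phi$ commutes with conjugation. It is therefore real and increasing on $[-1,1]$.

The map $(P_i/2)\circ\Phi^{-1}$ sends the disc into itself. For $i\ge1$, the Schwarz–Pick lemma gives
$$\operatorname{artanh}\Phi(t_i)-\operatorname{artanh}\Phi(t_{i-1})\ge\Big|\operatorname{artanh}\frac{P_i(t_i)}2-\operatorname{artanh}\frac{P_i(t_{i-1})}2\Big|\ge\frac1{20}.$$
Summing over $i$, we obtain, for large $m$,
$$\Phi(\tau)\ge\tanh(m/20)\ge\exp(-4e^{-m/10}).\tag{8}$$

*Expanding its powers in programs.* Extend $\Phi$ by zero to the other components of $\Omega$. The set $E=\{z:\max_i|P_i(z)|\le3/2\}$ is a compact subset of $\Omega$. There is a cycle $\Gamma$ in $\Omega\setminus E$ for which Cauchy's formula holds at every point of $E$, for every function holomorphic on $\Omega$ [17, Theorem 13.5].

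For $\zeta\in\Gamma$, take the least $i$ with $|P_i(\zeta)|>3/2$. On $E'=\{z:\max_i|P_i(z)|\le5/4\}$, which is a neighborhood of $[-1,1]$,
$$\frac1{\zeta-z}=\frac{P_i(\zeta)-P_i(z)}{\zeta-z}\sum_{j\ge0}\frac{P_i(z)^j}{P_i(\zeta)^{j+1}}.$$
The first factor is a polynomial in $z$ whose degree and coefficients are bounded uniformly over $\zeta\in\Gamma$.

Insert this identity into Cauchy's formula for $\Phi^k$ and use $|\Phi|\le1$. We get
$$z\,\Phi(z)^k=\sum_{i,j,l}w_{ijl}\,z^{l+1}P_i(z)^j,\qquad\sum_{i,j,l}|w_{ijl}|\,(5/4)^j\le M.\tag{9}$$
Here $i$ and $l$ range over fixed finite sets, and $M$ depends on $C$ and $K$ but not on $k$. The series converges uniformly on $E'$. We may therefore evaluate it at $\tau$, and extract its Taylor coefficients at $0$, term by term.

*Conclusion.* Let $k=\lfloor\frac18e^{m/10}\log(1/\varepsilon)\rfloor$, and suppose that no $g$ satisfies (6). Apply Lemma C.3 to each term of (9). The left side of (9) has no Taylor coefficient of degree below $k$, so
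$$\tau\,\Phi(\tau)^k\le2\varepsilon M.$$
But (8) gives $\Phi(\tau)^k\ge\sqrt\varepsilon$. This is a contradiction when $\varepsilon<(\tau/2M)^2$.

Hence, for such $\varepsilon$, some $g\in\mathcal H_\ell$ satisfies (6), with $\ell$ independent of $H$. Lemma C.2 gives $k^-(\varepsilon)\ge k$. Finally, for large $u$ and $\varepsilon\le1/e$, our choice of $m$ gives
$$k\ge\exp\big(\exp(\sqrt u/200)\big)\log(1/\varepsilon).\qquad∎$$

## D Proof of Proposition 6.1

*Part 1.* The claim is trivial for $H=1$. Otherwise, apply Lemma C.2 with $\tau=1$, $C=2$ and $\ell=k=\lfloor H/2\rfloor$, taking $g$ to be the product of all $\ell$ actions.

*Part 2.* Let $\omega=\pi/(4H)$, where $\pi$ here denotes the usual constant. At the start, draw an integer $j$ as a sum of $H$ independent uniform signs. Independently, draw an angle $\phi$ from the $8H$ multiples of $\omega$ modulo $2\pi$, with density $1+\frac12\cos\phi$ relative to the uniform law.

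The latent state is $(j,\phi)$, and action $a$ adds $j\omega a$ to the angle. The output is a random sign with mean $\cos(\phi_{H+1}-j\omega\tau H)$.

Under any constant bias, the law of the angle given $j$ is a mixture of rotations of its initial law. Its density stays in $[\frac12,\frac32]$, which gives the required coverage.

Put $y=\sum_ha_h-\tau H$, so that $|\omega y|\le\pi/2$. Averaging over $\phi$ and $j$ gives
$$g(a)=\tfrac14\cos^H(\omega y).$$

Under bias $\tau$, we have $\mathbb Ey^2\le H$. Therefore
$$\bar g(\tau)\ge\tfrac14\big(1-H^2\omega^2/2\big)=\tfrac14(1-\pi^2/32)>\tfrac1{10}.$$

Under $\beta$, Hoeffding's inequality gives $|y|\ge\tau H/2$ except with probability $e^{-\tau^2H/8}$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$,
$$\mathbb E_\beta g^2\le\tfrac1{16}\big(e^{-\tau^2H/8}+e^{-\pi^2\tau^2H/64}\big)\le\tfrac18e^{-\tau^2H/8}.$$
Lemma C.1 now gives $n\ge e^{\tau^2H/8}/4$. ∎
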